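# Learning Leveraged Hierarchical Classifiers in Polynomial Time Without Knowing the Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of learning hierarchical multiclass classifiers under log-loss. The leveraged hierarchical classifier of Ben-Yishai and Ordentlich presents two difficulties: its tree must be chosen, and its node objectives are not convex. We show that both can be bypassed. If the posterior is a leveraged classifier on $K$ classes, with an arbitrary unknown tree and parameter norms at most $B$, then a single algorithm built from pairwise binary elements attains regret $\varepsilon$ in time polynomial in $K$, $e^B$, $1/\varepsilon$ and the dimension. This holds for every input distribution on the unit ball. The time is polynomial for $B=O(\log K)$, and no statistical query algorithm can extend this range.

For ordinary hierarchical classifiers we remove the norm constraint. The time is then polynomial for clipped linear nodes and quasi-polynomial for logistic nodes, although finding a tree with small regret is NP-hard in both cases.

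## I. Introduction

A soft classifier maps an observation to a distribution over $K$ classes. A common way to build one is to place the classes at the leaves of a binary tree and assign a binary classifier to each internal node [2], [3]. Ben-Yishai and Ordentlich [1] showed that the log-loss regret of this construction is exactly a weighted sum of the node regrets. This led them to the *leveraged* hierarchical classifier, in which every node holds its own copy of a Softmax model. It contains both Softmax and hierarchical Softmax, and it outperformed both in their MNIST experiments.

Two obstacles stand between this architecture and a learning guarantee. The first is the tree. There are $(2K-3)!!$ candidates, the choice matters, and [1] leaves it for further research. The second is that a leveraged node is a ratio of sums of exponentials, so its log-loss is not convex even when the tree is given.

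Our main result removes both obstacles (Theorem 2). Suppose that the observations lie in the unit ball and that the posterior is a leveraged classifier whose parameter vectors have norm at most $B$. From $n$ samples, in time polynomial in $n$, $K$ and the dimension, we obtain expected regret at most
$$
5K^{7/4}e^{5B/2}\,n^{-1/4}\log(eKn).
$$
The algorithm is given neither the tree nor $B$, and it tolerates a small amount of misspecification.

The idea is to learn the equations that the posterior satisfies. After its denominator is cleared, each node becomes a *linear* equation in the vector of class probabilities, with coefficients of small norm in a kernel space. We train a predictor that nearly satisfies every such equation that holds for the posterior. The $K-1$ equations of the unknown tree are among them, and they determine the posterior.

We then consider ordinary hierarchical classifiers on $\mathbb R^d$, with no assumption on norms, margins or the input distribution (Theorem 3). Clipped linear nodes are learned in time $\mathrm{poly}(K,d,1/\varepsilon)$, and logistic nodes in time $(Kd/\varepsilon)^{O(\log(K/\varepsilon))}$. Two lower bounds complement these results. Statistical query algorithms for leveraged classifiers need superpolynomial resources once $B/\log K\to\infty$, and exponential resources when $B$ is polynomial in $K$ (Theorem 4). Requiring an ordinary hierarchical classifier as the output makes learning NP-hard (Theorem 5).

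Earlier work on tree construction controls depth, the progress of greedy splitting, or computational cost [3]–[5]. For *hard* linear nodes, Daniely, Sabato and Shalev-Shwartz [6] showed that multiclass linear classifiers essentially contain all trees. This does not carry over to probabilities, because the log-odds of two leaves are generally not linear in the observation. Approximating the node function itself in a kernel space, as in [7], handles arbitrary misspecification but costs $\exp(O(B\log(B/\varepsilon)))$ for a single sigmoid. That bound is superpolynomial in $1/\varepsilon$ whenever $B\to\infty$. To our knowledge, no polynomial-time guarantee was available for leveraged classifiers with $B=\Theta(\log K)$, even for a known tree.

Several of our tools are borrowed. The kernel is that of [7]. The training rule is a form of defensive forecasting [8], with a no-regret iteration in place of a fixed point; see also [9]. Its guarantee is a form of low-degree multicalibration, and Corollary 2 is a vector version of the second-moment inequality of [10]. The preprocessing in Section VI is in the spirit of outlier removal [11].

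Section II formulates the problem, and Section III bounds the regret by node imbalances. Section IV presents the algorithm. Sections V and VI apply it to leveraged and ordinary hierarchical classifiers. Section VII gives the lower bounds, and Section VIII concludes.

## II. Problem Formulation

Let $(X,Y)\sim P_X\times P_{Y|X}$, with $X\in\mathbb R^d$ and $Y\in\mathcal Y=\{0,\dots,K-1\}$, $K\ge2$. The regret of a soft classifier $Q_{Y|X}$ is
$$
R(Q)\triangleq \mathbb E_{x\sim P_X}D(P_{Y|X=x}\,\|\,Q_{Y|X=x}).
$$
Logarithms are natural and $\mathrm{TV}$ denotes total variation distance. We write $P$ and $Q$ for the two distributions at a given $x$. Expectations without a subscript include the training set and the randomness of the learner. Running times count real arithmetic operations. Section VI also solves linear programs, at a cost polynomial in the bit length of the samples.

Consider a binary tree whose leaves are the classes. An internal node $v$ splits its set of descendant classes $S_v$ into $S_v^1$ and $S_v^0$. A *hierarchical classifier* draws a class by descending from the root, moving from $v$ to $S_v^1$ with probability $p_v(x)$.

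**Definition 1 (Leveraged hierarchical classifier [1]).** A hierarchical classifier is *leveraged with norm $B$* if
$$
p_v(x)=\frac{\sum_{j\in S_v^1}\exp(\gamma_{vj}^Tx)}{\sum_{j\in S_v}\exp(\gamma_{vj}^Tx)},\qquad \|\gamma_{vj}\|\le B .
$$
Whenever $B$ is specified, we assume $\|X\|\le1$.

We also consider ordinary nodes $p_v(x)=\sigma(w_v^Tx)$, where $\sigma$ is one of
$$
\sigma_{\rm lin}(t)=\min\Big\{1,\max\Big\{0,\frac{1+t}{2}\Big\}\Big\},\qquad \sigma_{\log}(t)=\frac1{1+e^{-t}}.
$$
Intercepts are absorbed into $x$. The learner receives i.i.d. samples and may output any efficiently computable soft classifier.

## III. Node Imbalances

We begin with a fixed observation. Let $P$ have node probabilities $p_v$ on some tree, and let $Q$ be any distribution on $\mathcal Y$. Define
$$
G_v\triangleq Q(S_v^0)\,p_v-Q(S_v^1)(1-p_v),\qquad \Delta_v\triangleq P(S_v)\,G_v .
$$
The first quantity is linear in $Q$. The second is a sum over pairs of classes:
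$$
\Delta_v=\sum_{i\in S_v^1}\sum_{j\in S_v^0}\big(P(i)Q(j)-P(j)Q(i)\big).\tag{1}
$$
For $\nu\in(0,1]$, let $Q^\nu\triangleq(1-\nu)Q+\nu/K$.

**Lemma 1 (Imbalances control the regret).**
$$
\mathrm{TV}(P,Q)\le\sum_v\min\big\{|G_v|,|\Delta_v|^{1/2}\big\},\qquad
D(P\|Q^\nu)\le\big(\mathrm{TV}(P,Q)+\nu\big)\log\frac{eK}{\nu}.
$$

*Proof.* Let $q_v$ be the node probabilities of $Q$, chosen arbitrarily when $Q(S_v)=0$. Then $G_v=Q(S_v)(p_v-q_v)$. Run the two descents using a common uniform random variable at each node. They first separate at $v$ with probability at most
$$
\min\{P(S_v),Q(S_v)\}\,|p_v-q_v|.
$$
This is at most $|G_v|$, and its square is at most $|\Delta_v|$. Summing over $v$ proves the first claim.

For the second, discard the nonpositive terms of the divergence. If $1\ge p>q\ge\nu/K$, then
$$
p\log\frac pq=(p-q)\log\frac pq+q\log\frac pq\le(p-q)\Big(\log\frac K\nu+1\Big).
$$
Sum over the remaining terms and use $\mathrm{TV}(P,Q^\nu)\le \mathrm{TV}(P,Q)+\nu$. ∎

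**Corollary 1 (Conditional case).** Let $\varepsilon\in(0,1)$, $\nu=\varepsilon^2/(16K)$ and $\xi=(\nu/K)^4$. If $\mathbb E\Delta_v^2\le\xi$ for every $v$, then $\mathbb E R(Q^\nu)\le\varepsilon$.

*Proof.* Lemma 1 and Jensen's inequality give $\mathbb E\,\mathrm{TV}(P,Q)\le K\xi^{1/4}=\nu$. Since $\log(ez)\le2\sqrt z$, the expected regret is at most $4\sqrt{K\nu}=\varepsilon$. ∎

## IV. All-Pairs with Feedback (APF)

The algorithm takes a Hilbert space feature map $\phi_{ij}$ for each pair $i<j$, with $\|\phi_{ij}(x)\|\le1$. It also takes a nonempty list $\mathcal L(x)\subseteq\mathcal Y$ of candidate classes. Until Section VI, the list is all of $\mathcal Y$ and all pairs use the same feature map.

For a distribution $Q$ and a class $y$, define the vector
$$
\Psi(x,Q,y)\triangleq\Big(\big(\mathbb 1_{(y=i)}Q(j)-\mathbb 1_{(y=j)}Q(i)\big)\,Q(l)\,\phi_{ij}(x)\Big)_{i<j,\ l\in\mathcal Y}.
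$$
It satisfies
$$
\|\Psi(x,Q,y)\|\le\sum_jQ(j)^2\le1,\qquad \sum_yQ(y)\Psi(x,Q,y)=0.\tag{2}
$$

**Definition 2 (APF).** Given $n$ samples, set $\eta=1/(5n)$ and $J=\lceil5n\log K\rceil$. For a weight vector $\Theta$ and an observation $x$, let $Q_1$ be uniform on $\mathcal L(x)$, and define
$$
Q_{s+1}(y)=Q_s(y)\big(1+\eta\langle\Theta,\Psi(x,Q_s,y)\rangle\big),\qquad s=1,\dots,J.\tag{3}
$$
Let $\bar\Psi_\Theta(x,y)=\frac1J\sum_{s=1}^J\Psi(x,Q_s,y)$. Starting from $\Theta_1=0$, train by
$$
\Theta_{t+1}=\Theta_t+\mathbb 1_{(y_t\in\mathcal L(x_t))}\,\bar\Psi_{\Theta_t}(x_t,y_t),\qquad t=1,\dots,n.
$$
Draw $t\le n$ and $s\le J$ uniformly. The output $Q$ maps $x$ to the iterate $Q_s$ computed with $\Theta_t$.

In (3), each pair of classes has a binary score $\sum_lQ_s(l)\langle\Theta_{ijl},\phi_{ij}(x)\rangle$, which moves probability from one class to the other. The score depends on the current prediction, hence the name.

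Each sample contributes $O(K^2)$ scalar coefficients to $\Theta$. Training therefore takes $O(n^3K^2\log K)$ operations and $O(n^2K)$ kernel evaluations, and a prediction costs no more.

Let $P'(i)\triangleq P(i)\mathbb 1_{(i\in\mathcal L(x))}$. The next theorem makes no assumption on the posterior.

**Theorem 1 (APF residuals).** Suppose that $F_{ijl}(x)=\langle u_{ijl},\phi_{ij}(x)\rangle$ whenever $i,j\in\mathcal L(x)$, where $\|u_{ijl}\|\le M$. Then
$$
\Big|\mathbb E\sum_{i<j}\sum_l\big(P'(i)Q(j)-P'(j)Q(i)\big)Q(l)F_{ijl}(X)\Big|\le\frac{1.6\,K^{3/2}M}{\sqrt n}.
$$

*Proof.* We show by induction that $\|\Theta_t\|^2\le5(t-1)$. Suppose that $\|\Theta\|^2\le5n$. Then $\eta\|\Theta\|<1/2$, so by (2) each $Q_s$ is a distribution supported on $\mathcal L(x)$. For $y\in\mathcal L(x)$ we have $Q_{J+1}(y)/Q_1(y)\le K$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ gives
$$
\log K\ge\eta J\langle\Theta,\bar\Psi_\Theta(x,y)\rangle-\eta^2J\|\Theta\|^2 .
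$$
Hence $\langle\Theta,\bar\Psi_\Theta(x,y)\rangle\le2$. It follows that $\|\Theta_{t+1}\|^2\le\|\Theta_t\|^2+4+1$, which completes the induction.

Since $(x_t,y_t)$ is independent of $\Theta_t$,
$$
\mu\triangleq\mathbb E\big[\mathbb 1_{(Y\in\mathcal L(X))}\Psi(X,Q,Y)\big]=\frac1n\mathbb E\,\Theta_{n+1},
$$
so $\|\mu\|\le\sqrt{5/n}$. The factor $P'(i)Q(j)-P'(j)Q(i)$ vanishes unless both classes are in the list. The expectation in the theorem therefore equals $\langle u,\mu\rangle$, where $u=(u_{ijl})$ has norm at most $M\sqrt{K^3/2}$. The Cauchy–Schwarz inequality concludes the proof. ∎

For a feature map $\phi$, say that a function has *norm at most $M$* if it equals $\langle u,\phi(\cdot)\rangle$ with $\|u\|\le M$. For a function $h(x,y)$, write $Ph=\sum_yP(y)h(x,y)$, and define $Qh$ likewise.

**Corollary 2 (APF inherits linear equations).** Run APF with full lists and a common feature map. If every product $h(\cdot,i)h(\cdot,l)$ has norm at most $M$, then
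$$
\mathbb E(Qh)^2\le\mathbb E(Ph)^2+\frac{7K^{3/2}M}{\sqrt n}.
$$

*Proof.* Writing $h_i=h(x,i)$, we have
$$
(Ph-Qh)\,Qh=\sum_{i<j}\sum_l\big(P(i)Q(j)-P(j)Q(i)\big)Q(l)\,(h_i-h_j)h_l .
$$
Apply Theorem 1 with norm bound $2M$, and use $(Qh)^2\le(Ph)^2+2(Qh-Ph)Qh$. ∎

## V. Leveraged Hierarchical Classification

On the unit ball we use the feature map $\phi(x)=\big(2^{-(r+1)/2}x^{\otimes r}\big)_{r\ge0}$. It satisfies $\|\phi(x)\|\le1$, and its kernel is $1/(2-x^Tx')$. A power series $\sum_rc_r(w^Tx)^r$ is represented by the vector $\big(2^{(r+1)/2}c_rw^{\otimes r}\big)_{r\ge0}$, so its norm is at most
$$
\sqrt2\sum_r|c_r|\big(\sqrt2\|w\|\big)^r.\tag{4}
$$
In particular, $\exp(w^Tx)$ has norm at most $\sqrt2\,e^{\sqrt2\|w\|}$.

**Theorem 2 (Leveraged regret without the tree).** Let $P_{XY}$ be any distribution with $\|X\|\le1$. Let $P^*$ be any leveraged classifier with norm $B$, on any tree, and put $\omega=\big(\mathbb E\,\mathrm{TV}(P,P^*)^2\big)^{1/2}$. Then APF with feature map $\phi$ satisfies
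$$
\mathbb E R(Q^{1/n})\le\Big(5K^{7/4}e^{5B/2}\,n^{-1/4}+Ke^{2B}\omega\Big)\log(eKn),
$$
where $Q^{1/n}$ is the smoothed output with $\nu=1/n$. In particular, if $P=P^*$, then $\tilde O(K^7e^{10B}\varepsilon^{-4})$ samples suffice for regret $\varepsilon$. The running time is then $\mathrm{poly}(K,d,1/\varepsilon)$ whenever $B=O(\log(K/\varepsilon))$.

*Proof.* Fix a node $v$ of $P^*$. For $b\in\{0,1\}$ let
$$
A^b(x)=\frac{e^B}{|S_v|}\sum_{j\in S_v^b}\exp(\gamma_{vj}^Tx),\qquad Z=A^0+A^1 .
$$
Then $p_v=A^1/Z$ and $1\le Z\le e^{2B}$. Define
$$
h(x,y)=A^0(x)\mathbb 1_{(y\in S_v^1)}-A^1(x)\mathbb 1_{(y\in S_v^0)}.\tag{5}
$$
With $G_v$ computed from $P^*$ and $Q$, direct substitution gives
$$
P^*h=0,\qquad Qh=-ZG_v .
$$
The values of $h(x,\cdot)$ lie in an interval of length $Z$. Thus $|Ph|\le e^{2B}\,\mathrm{TV}(P,P^*)$.

Each product $h(\cdot,i)h(\cdot,l)$ is $\pm e^{2B}/|S_v|^2$ times a sum of at most $|S_v|^2$ functions $\exp(w^Tx)$ with $\|w\|\le2B$. By (4), its norm is at most $\sqrt2\,e^{5B}$. Corollary 2 now yields
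$$
\mathbb E G_v^2\le\mathbb E(Qh)^2\le e^{4B}\omega^2+10K^{3/2}e^{5B}n^{-1/2}.
$$
Take square roots and sum over the $K-1$ nodes. The first part of Lemma 1, applied to $P^*$, and the triangle inequality give
$$
\mathbb E\,\mathrm{TV}(P,Q)\le Ke^{2B}\omega+4K^{7/4}e^{5B/2}n^{-1/4}.
$$
The second part of Lemma 1 completes the proof. ∎

Leveraging may also start from an already trained classifier, such as a neural network. In that case only the departure from it needs to be bounded.

**Corollary 3 (Leveraging an arbitrary base classifier).** Let $\pi(\cdot|x)$ be a given strictly positive soft classifier. Suppose that the posterior is hierarchical on an unknown tree of depth $\mathcal D$, with
$$
p_v(x)=\frac{\sum_{j\in S_v^1}\pi(j|x)\exp(\gamma_{vj}^Tx)}{\sum_{j\in S_v}\pi(j|x)\exp(\gamma_{vj}^Tx)},\qquad\|\gamma_{vj}\|\le B .
$$
Then expected regret $\varepsilon$ is attainable with $\mathrm{poly}(K,d,e^{B\mathcal D},1/\varepsilon)$ operations and evaluations of $\pi$.

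*Proof.* Each branch probability under $P$ is at most $e^{2B}$ times the corresponding one under $\pi$. Hence $P(S_v)\le e^{2B\mathcal D}\pi(S_v|x)$. Use (5) with
$$
A^b(x)=e^{B(2\mathcal D+1)}\sum_{j\in S_v^b}\pi(j|x)\exp(\gamma_{vj}^Tx).
$$
Then $Ph=0$ and $Z\ge P(S_v)$, so $|\Delta_v|\le|Qh|$. For the feature map $\phi(x)\otimes\pi(\cdot|x)^{\otimes2}$, the products in Corollary 2 have norm at most $\sqrt2K^2e^{B(4\mathcal D+5)}$. Apply Corollary 2 and then Corollary 1. ∎

## VI. Hierarchical Classification Without Norm Constraints

For ordinary nodes the dependence on $B$ can be eliminated. A node may now be nearly deterministic on some observations and noisy on others, and no low-degree polynomial approximates it everywhere. We use a polynomial that is accurate where the node is noisy and whose large errors have a harmless sign.

**Theorem 3 (Arbitrary weights and inputs).** Suppose that the posterior is hierarchical on an unknown tree, with $p_v(x)=\sigma(w_v^Tx)$. The vectors $w_v\in\mathbb R^d$ and the distribution $P_X$ are arbitrary. Then expected regret $\varepsilon\in(0,1)$ is attainable with sample size and time

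- $\mathrm{poly}(K,d,1/\varepsilon)$, if $\sigma=\sigma_{\rm lin}$;
- $(Kd/\varepsilon)^{O(\log(K/\varepsilon))}$, if $\sigma=\sigma_{\log}$.

*Proof.* We construct lists and feature maps from a preliminary sample, prove a pointwise inequality, and then apply Theorem 1.

*Step 1: Lists and feature maps.* Draw $m\ge2$ preliminary samples. Let $\mathcal E$ be the event that, for every sample and every node,
$$
y_t\in S_v^1\ \Rightarrow\ w_v^Tx_t\ge-2\log m,\qquad y_t\in S_v^0\ \Rightarrow\ w_v^Tx_t\le2\log m .
$$
Both links satisfy $\sigma(-2\log m)\le m^{-2}$, so $\Pr(\mathcal E)\ge1-K/m$.

Fix $i<j$ and keep only the samples with these two labels. Put $z_t=x_t$ if $y_t=i$, and $z_t=-x_t$ if $y_t=j$. Define
$$
C=\{w:\ w^Tz_t\ge-1\text{ for all kept }t\}.
$$
This set is convex and contains $0$. On $\mathcal E$ it also contains one of $\pm w_v/(2\log m)$, where $v$ is the node separating $i$ from $j$.

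For each kept $t$, solve a linear program to find $w^{(t)}\in C$ maximizing $w^Tz_t$ subject to $w^Tz_t\le2m$. Let $\hat w=\frac1m\sum_tw^{(t)}$, which lies in $C$. If some $w\in C$ has $w^Tz_t\ge2m$, then the $t$th program has value $2m$, and
$$
\hat w^Tz_t\ge\frac{2m-(m-1)}m>1.
$$
Let $\mathcal T$ be the set of kept indices with $|\hat w^Tx_t|\le1$. We conclude that, on $\mathcal E$,
$$
|w_v^Tx_t|\le4m\log m\qquad\text{for all }t\in\mathcal T.\tag{6}
$$

Define the ellipsoid $E_{ij}=\{\sum_{t\in\mathcal T}c_tx_t:\|c\|\le1\}$. For $x\in E_{ij}$, let $c(x)$ be its coefficient vector of least norm and set $\phi_{ij}(x)=\phi(c(x))$. Set $\phi_{ij}=0$ elsewhere. By (6), on $\mathcal E$ the vector $\tilde w=(w_v^Tx_t)_{t\in\mathcal T}$ satisfies
$$
w_v^Tx=\tilde w^Tc(x)\ \text{ for }x\in E_{ij},\qquad\|\tilde w\|\le W\triangleq4m^{3/2}\log m.\tag{7}
$$

Say that $i$ *survives* $j$ at $x$ if $\hat w^Tx>1$ or $x\in E_{ij}$. Say that $j$ survives $i$ if $\hat w^Tx<-1$ or $x\in E_{ij}$. Let $\mathcal L(x)$ consist of the classes that survive all others, or of class $0$ if there are none. By construction,
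$$
i,j\in\mathcal L(x)\quad\Longrightarrow\quad x\in E_{ij}.\tag{8}
$$

The label of every preliminary sample survives all other classes. Each survival region is the union of a halfspace and a possibly flat ellipsoid, a family of VC dimension $O(d^2)$. For a family of VC dimension $V$, a data-dependent member containing none of $m$ samples has expected probability $O(V\log m/m)$ [12]. Apply this to the event that $Y=i$ and $i$ does not survive $j$, and sum over ordered pairs. With $\zeta(x)=\Pr(Y\notin\mathcal L(x)\mid X=x)$, we obtain
$$
\mathbb E\zeta=O(K^2d^2\log m/m).\tag{9}
$$

*Step 2: A pointwise inequality.* Fix $v$, $x$ and $Q$. Write
$$
f=w_v^Tx,\quad a=Q(S_v^1),\quad b=Q(S_v^0),\quad \Delta'=P'(S_v^1)\,b-P'(S_v^0)\,a .
$$
Note that $|\Delta'-\Delta_v|\le\zeta$.

For $\sigma_{\rm lin}$, let $T(t)=(1+t)/2$, $k=1$ and $\delta=0$. For $\sigma_{\log}$, let $T$ be the Taylor polynomial of $e^{t/2}$ of odd degree $k$, and let $\delta=2^{-k-1}$. Put $H=bT(f)-aT(-f)$. We claim that, for every real $f$,
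$$
\Delta'H\ge\Delta_v^2-2\sqrt\zeta-\delta.\tag{10}
$$
Exchanging the children of $v$ negates $f,\Delta_v,\Delta'$ and $H$, so we may assume $f\ge0$.

Consider $\sigma_{\rm lin}$ first. If $f\le1$, then $H=G_v\in[-1,1]$, and $\Delta'H\ge\Delta_vG_v-\zeta\ge\Delta_v^2-\zeta$. If $f>1$, then $P(S_v^0)=0$, so $\Delta'\ge0$ and $H\ge b\ge\Delta_v\ge0$. Thus $\Delta'H\ge\Delta'\Delta_v\ge\Delta_v^2-\zeta$.

For $\sigma_{\log}$, we have
$$
1\le T(f)\le e^{f/2},\qquad 0\le e^{\pm f/2}-T(\pm f)\le\sum_{r>k}\frac{(f/2)^r}{r!}\le\delta e^f,\tag{11}
$$
where the remainders are nonnegative because $k+1$ is even. Set $g=b-ae^{-f}$. Since $P(S_v^0)=e^{-f}P(S_v^1)$,
$$
\Delta_v=P(S_v^1)\,g,\qquad g,\Delta'\in[-e^{-f},1].
$$
Write $H=T(f)g+\rho$, where $\rho=a\big(e^{-f}T(f)-T(-f)\big)$. By (11), $-\delta\le\rho\le\delta e^f$. Combining the ranges of $\rho$ and $\Delta'$ gives $\Delta'\rho\ge-\delta$, however large $f$ is.

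It remains to bound $T(f)g\Delta'$. If $g\Delta'\ge0$, then
$$
T(f)g\Delta'\ge g\Delta'\ge g\Delta_v-\zeta\ge\Delta_v^2-\zeta .
$$
If $g\Delta'<0$, then $\Delta_v\Delta'\le0$, so both $|\Delta_v|$ and $|\Delta'|$ are at most $\zeta$. Also, whichever of $g,\Delta'$ is negative has magnitude at most $e^{-f}$. Hence
$$
|g\Delta'|\le\min\{\zeta,e^{-f}\}\le\sqrt\zeta\,e^{-f/2},
$$
and $T(f)g\Delta'\ge-\sqrt\zeta\ge\Delta_v^2-2\sqrt\zeta$. This proves (10).

*Step 3: Training.* Run APF on $n$ fresh samples, with the lists and feature maps of Step 1. Expanding as in (1),
$$
\Delta'H=\sum_{i\in S_v^1}\sum_{j\in S_v^0}\big(P'(i)Q(j)-P'(j)Q(i)\big)\Big(\sum_{l\in S_v^0}Q(l)T(f)-\sum_{l\in S_v^1}Q(l)T(-f)\Big).
$$
Every pair in this sum is separated at $v$. On $\mathcal E$, equations (4), (7) and (8) show that $T(\pm f)$ has a representation of norm at most $3W^k$ wherever that pair is in the list. Apply Theorem 1 conditionally on the preliminary sample. Together with (9), (10) and $\Delta_v^2\le1$, it gives
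$$
\mathbb E\Delta_v^2\le\frac Km+O\Big(Kd\sqrt{\frac{\log m}m}\Big)+\delta+\frac{5K^{3/2}W^k}{\sqrt n}.
$$

Let $\xi$ be as in Corollary 1. A choice $m=\mathrm{poly}(K,d,1/\varepsilon)$ makes each of the first two terms at most $\xi/4$. The third is zero for $\sigma_{\rm lin}$, and at most $\xi/4$ for $\sigma_{\log}$ with $k=O(\log(K/\varepsilon))$. Taking $n=\lceil400K^3W^{2k}/\xi^2\rceil$ handles the fourth. Corollary 1 concludes the proof. ∎

## VII. Computational Limits

### A. The Price of Leveraging

A statistical query learner [13] submits functions $\psi(x,y)\in[-1,1]$ and receives their expectations up to an adversarial error $\tau$. We show that one leveraged node can encode a noisy parity, and then apply the orthogonality argument of [14].

**Theorem 4 (Dependence on the norm).** Suppose that a learner makes $q\ge1$ queries of tolerance $\tau$, and attains regret at most $\varepsilon$ with probability at least $1/2$ for every leveraged posterior with norm $B$. The following hold even if it knows the tree and $P_X$.

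(a) For integers $k,\lambda\ge2$, with $K=2^k$, $B=\lambda k$, $d=\lambda^2k$ and $\varepsilon=1/(8K)$,
$$
q/\tau^2\ge\tfrac12K^{2\log_2\lambda}-4K .
$$

(b) For all large $m$, with $K=4m$, $d=m+1$, some $B=O(m^{5/2})$ and $\varepsilon=1/32$,
$$
q/\tau^2\ge2^{m-1}-16 .
$$

*Proof.* In both constructions the root splits the classes into equal halves according to a sign $\kappa(y)$. All parameter vectors below the root are zero. The posterior, indexed by a hidden set $I$, is therefore
$$
P_I(y|x)=\frac{1+\kappa(y)g_I(x)}K,\qquad g_I=2p_{\rm root}-1 .
$$

For (a), identify the classes with $\{\pm1\}^k$ and put $\kappa(y)=\prod_ry_r$. Let $x=z/\sqrt d$, with $z$ uniform on $\{\pm1\}^d$. For $I=\{i_1<\dots<i_k\}$, choose root vectors with $\gamma_y^Tx=\sum_ry_rz_{i_r}$. Their norm is $\sqrt{dk}=B$. The Softmax distribution at the root factors over $r$, so
$$
g_I=\rho\chi_I,\qquad\chi_I=\prod_{i\in I}z_i,\qquad\rho=(\tanh1)^k\ge K^{-1/2}.
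$$
There are $N=\binom dk\ge K^{2\log_2\lambda}$ choices of $I$.

For (b), let the classes be $-2m+1,\dots,2m$ and put $\kappa(y)=(-1)^y$. Let $x=(z,1)/\sqrt{m+1}$, with $z$ uniform on $\{0,1\}^m$. For each of the $N=2^m$ subsets $I$, put $t=\sum_{i\in I}z_i$ and $\chi_I=(-1)^t$. Choose
$$
\gamma_y^Tx=4yt-2y^2=2t^2-2(y-t)^2 .
$$
These vectors have norm $O(m^{5/2})$. Since $y-t$ takes every integer value in $[-m,m]$,
$$
g_I=\rho\chi_I+O(e^{-2m^2}),\qquad\rho=\frac{\sum_{r\in\mathbb Z}(-1)^re^{-2r^2}}{\sum_{r\in\mathbb Z}e^{-2r^2}}\in(0.55,0.6).
$$
We may assume $\tau\ge2^{-m}$, since otherwise (b) is immediate.

Fix the learner's randomness. Answer each query by its mean under the reference law in which $Y$ is uniform and independent of $X$. The functions $\kappa\chi_I$ are orthonormal under this law. The answer to $\psi$ is valid for $P_I$ unless $|\langle\psi,\kappa\chi_I\rangle|>\tau$. By Bessel's inequality, all answers are valid for all but $q/\tau^2$ sets $I$.

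If the resulting output $Q$ has regret at most $\varepsilon$ under $P_I$, Pinsker's and Jensen's inequalities give
$$
\mathbb E_x\Big[\chi_I\sum_y\kappa(y)Q(y|x)\Big]\ge\mathbb E_x[\chi_Ig_I]-\sqrt{2\varepsilon}\ge\sqrt{2\varepsilon}.
$$
Bessel's inequality allows this for at most $1/(2\varepsilon)$ sets. Averaging over the learner's randomness yields $N/2\le q/\tau^2+1/(2\varepsilon)$, which proves both claims. ∎

Letting $\lambda$ grow arbitrarily slowly in (a) shows that no statistical query algorithm extends the polynomial range of Theorem 2. Part (b) rules out a leveraged counterpart of Theorem 3 in this model.

### B. Finding the Tree

**Theorem 5 (Hardness of outputting a tree).** Fix either link in Theorem 3. Suppose that a learner attains expected regret $\varepsilon$ in that setting and always outputs a hierarchical classifier with the same link. If it runs in polynomial time, then $\mathrm{NP}=\mathrm{RP}$. If it runs in quasi-polynomial time, then every problem in NP has a randomized quasi-polynomial algorithm.

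*Proof.* A tree *displays* the triple $bc|a$ if some node has $b,c$ below one child and $a$ below the other. Given $m$ triples, it is NP-complete to decide whether some binary tree displays none of them [15].

Let $e_1,\dots,e_{2m}$ be the standard basis of $\mathbb R^{2m}$. For the $r$th triple $bc|a$, create the points $e_{2r-1}+ze_{2r}$, $z=-1,0,1$, and label them $b,a,c$ respectively. Draw uniformly from these $3m$ labeled points.

Suppose that a tree displays none of the triples. At each node and in each coordinate block, we must realize a partial sign pattern on three collinear points. The only pattern that an affine function cannot realize puts the middle point opposite both ends, and this pattern does not occur. After scaling the weights, the tree with link $\sigma_{\rm lin}$ therefore realizes the posterior exactly.

Suppose instead that a tree displays $bc|a$ at node $v$. The value of $w_v^Tx$ at the middle point is the average of its values at the ends. One of the three labels then receives probability at most $1/2$, so the regret is at least $\log2/(3m)$.

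Run the learner with $\varepsilon=1/(10m)$. On a yes-instance, Markov's inequality shows that it returns a tree avoiding all triples with probability greater than $0.56$. The tree can be checked in polynomial time.

For $\sigma_{\log}$, scaling the weights gives realizable posteriors arbitrarily close to this deterministic one. Under them, the regret lower bound tends to $\log2/(3m)$, and the law of the sample tends to the one used above. The same reduction therefore succeeds. ∎

### C. Discussion

1. *One vs. all.* Corollary 2 is not specific to trees. Suppose that $P(i)\propto\sigma_{\log}(w_i^Tx)$ with $\|w_i\|\le B$, as in the OVA construction of [1]. Put $c_i=1+e^{-w_i^Tx}$ and $h_{ij}=c_i\mathbb 1_{(y=i)}-c_j\mathbb 1_{(y=j)}$. Then $Ph_{ij}=0$ and $|P(i)Q(j)-P(j)Q(i)|=(P(i)/c_j)|Qh_{ij}|$. Consequently $\mathrm{TV}(P,Q)\le\sum_{i<j}|Qh_{ij}|$. The same algorithm thus learns the Softmax, OVA, hierarchical and leveraged models of [1] in time $\mathrm{poly}(K,d,e^B,1/\varepsilon)$.

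2. *Misspecification.* In its polynomial range, Theorem 2 tolerates an inverse-polynomial distance from the model. It does not compete with the best leveraged classifier on arbitrary data. Theorem 3 assumes that the model is correct.

3. *Cost.* APF does not retain the logarithmic prediction time of a balanced tree, and its polynomial exponents are large. We have not optimized them or evaluated the method experimentally.

## VIII. Concluding Remarks

We have shown that leveraged hierarchical classifiers can be learned under log-loss without selecting a tree or minimizing a non-convex objective. The running time is polynomial up to logarithmic parameter norms, which is the limit for statistical query algorithms. For ordinary hierarchical classifiers no norm constraint is needed, even though recovering a good tree is NP-hard.

It remains open whether logistic nodes with unrestricted weights and an unknown tree can be learned in polynomial time. In our proof, the only obstacle is the degree of the polynomial $T$ in (10).
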